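\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bR{\mathbb R}
\def\bS{\mathbb S}
\def\bZ{\mathbb Z}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cP{\mathcal P}

\title{Grid Cell Discrimination as an Averaging Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Ost and Reynaud-Bouret on the minimax discrimination time of grid cells codes. It consists in computing one expectation, over a uniformly rotated pair of stimuli. The proof covers the whole range of their theorem and replaces its constant $6$ by $4$, which is optimal. By integrating the bound, we also find the minimax rate when the modules can be chosen freely, and we show that no single code reaches this rate at all distances.
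\end{abstract}

\section{Introduction}

Two kinds of neurons are known for representing the position of an animal. A place cell \cite{OD} is active in one region of the environment, while the activity of a grid cell \cite{Hafting} repeats periodically in space. Grid cells come in modules, each with its own period \cite{Stensola}, so that a position is represented at several scales at once.

Much of the theory of these systems is concerned with precision. Brunel and Nadal \cite{BN} studied population codes through the Fisher information, and later works showed how much precision is gained by combining several periods \cite{SF,MHS}. Wei, Prentice and Balasubramanian \cite{WPB} looked for the periods that reach a given resolution with the fewest cells. Periodicity also creates ambiguities between distant positions, and removing them takes time \cite{Lenninger}.

Ost and Reynaud-Bouret \cite{OR} measured this time by means of statistical tests. In their model, $n$ Poisson neurons encode a point of a circle, and one asks how long they must be observed to tell apart any two given points at distance at least $\rho$. Consider $m$ modules with sizes $n_i$ and nested periods $\lambda_i$, and put $\lambda_{m+1}=0$. Their main theorem \cite[Section 4.1]{OR} says that, under a mild restriction on $\rho$, the normalized time is at least
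\begin{equation}\label{eq:OR}
\frac{1}{\lfloor 6\min_{1\le k\le m}B_k(\rho)\rfloor},
\qquad\text{where}\qquad
B_k(\rho)=\max\{\rho,\lambda_{k+1}\}\sum_{i=1}^k\frac{n_i}{\lambda_i}.
\end{equation}
We consider three problems about this bound.

\medskip
\textbf{Problem 1} is our main concern: to prove \eqref{eq:OR} simply. The only earlier proof we know of is the original one. It builds finite chains of equally spaced stimuli, transports them from module to module by modular arithmetic, and repeats in each module a counting argument designed for place cells. Since the chains have to fit into the periods, it separates cases according to the position of $\rho$ among the periods and to the parity of their ratios.

\textbf{Problem 2} is to decide whether the constant $6$ and the restriction on $\rho$ are needed.

\textbf{Problem 3} is left open in \cite{OR}. It asks for the best discrimination time when the modules can be chosen freely, and whether one code can reach it for all $\rho$.

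\medskip
Our solution of Problem 1 keeps two ideas from \cite{OR}. A cell can separate two stimuli only if an endpoint of its receptive field lies between them, and rounding $\rho$ up to a multiple of a period makes the fine modules useless. What we change is that the chains are replaced by a single pair $(S,S+t)$, with $S$ uniform on the circle. The step $t$ then no longer has to fit into the coarse periods. The chains, their transport and the case analysis all disappear, and every $k$ is handled by the same line of computation. The device is classical elsewhere: bounding a minimal Hamming distance by an average is the principle of Plotkin's bound \cite{Plotkin}, and random shifts are a standard way to count boundary crossings (see for instance \cite{Arora}).

This proof gives the constant $4$. Two examples show that neither this constant nor the range of $\rho$ can be improved, which answers Problem 2. For Problem 3, the best time is of order $\log(1/\rho)/n$, and a code that serves all $\rho\ge\varepsilon$ must lose a factor of order $\log\log(1/\varepsilon)$.

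Section 2 recalls the model. Section 3 contains the theorem and its complete proof (Problem 1), followed by examples (Problem 2). Section 4 treats free modules (Problem 3), and Section 5 concludes. None of our proofs relies on a result from \cite{OR}.

\section{Discrimination time}

\subsection{Model and notation}

The model is that of \cite{OR}. Stimuli belong to the circle $\bS^1=\bR/\bZ$ with its usual distance $d$, so that $d(s,s+t)=t$ for $0\le t\le 1/2$. Under the stimulus $s$, the $n$ cells emit independent Poisson processes with rates $f_1(s),\dots,f_n(s)\in\{1,\mu\}$, where $\mu>1$ is fixed. The vector $f=(f_1,\dots,f_n)$ is the code, and $I^f_s=\{j: f_j(s)=\mu\}$ is the set of cells active at $s$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\paragraph{Grid cells code $\cG=\cG((n_i,\lambda_i)_{i=1,\dots,m})$.}
The cells are split into modules $M_1,\dots,M_m$ of sizes $n_1,\dots,n_m$. The periods $1=\lambda_1>\dots>\lambda_m>0$ have integer ratios $\lambda_i/\lambda_{i+1}$ for $i<m$, and we put $\lambda_{m+1}=0$. A code belongs to $\cG$ when each cell $j\in M_i$ is active exactly on a set of the form
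\[
[a_j,b_j)+\lambda_i\bZ,\qquad a_j\le b_j<a_j+\lambda_i .
\]
We call the points of $\{a_j,b_j\}+\lambda_i\bZ$ the \emph{endpoints} of the cell. There are at most $2/\lambda_i$ of them on $\bS^1$.

\paragraph{Place cells code $\cP$.} This is the case $m=1$.

\paragraph{Unspecified grid cells code $\bar\cG$.} This is the union of all the classes $\cG$ with $n$ cells in total.

\subsection{Minimal discrimination time}

For two stimuli, let
\[
\Delta^f_{s_1,s_2}=\max\left\{|I^f_{s_1}\setminus I^f_{s_2}|,\ |I^f_{s_2}\setminus I^f_{s_1}|\right\}.
\]
This integer is at most the number of cells $j$ with $f_j(s_1)\neq f_j(s_2)$, and at least half that number. For a code $f$ and a class of codes $\cF$, the discrimination times at distance $\rho$ are defined in \cite{OR} by
\begin{equation}\label{eq:T}
T(f,\rho)=\max_{d(s_1,s_2)\ge\rho}\frac1{\Delta^f_{s_1,s_2}},
\qquad
T(\cF,\rho)=\inf_{f\in\cF}T(f,\rho).
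\end{equation}
The name comes from \cite[Proposition 2.1]{OR}: after an observation of length $T$, the best test of $s_1$ against $s_2$ has an error probability between $\frac14\exp(-\tilde C_\mu T\Delta^f_{s_1,s_2})$ and $\exp(-C_\mu T\Delta^f_{s_1,s_2})$, where $C_\mu,\tilde C_\mu>0$ depend only on $\mu$. This fact serves only as an interpretation. Both the theorem of \cite{OR} and our results are statements about \eqref{eq:T}.

\section{Results for grid cells code with given modules}

\subsection{Lower bound on the minimax discrimination time}

The range of distances considered in \cite{OR} is $0\le\rho\le\rho_*$, where
\[
\rho_*=\begin{cases}
1/2 &\text{if $m=1$ or $\lambda_1/\lambda_2$ is even},\\
1/2-\lambda_2/2 &\text{if $\lambda_1/\lambda_2$ is odd}.
\end{cases}
\]
For $m\ge2$, this is the largest multiple of $\lambda_2$ not exceeding $1/2$. It is therefore a multiple of each of $\lambda_2,\dots,\lambda_m$. The following statement is the theorem of \cite{OR}, with $4$ in place of $6$ throughout.

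\begin{theorem}\label{thm:main}
For every $0\le\rho\le\rho_*$,
\[
T(\cG,\rho)\ \ge\ \frac{1}{\left\lfloor 4\min_{1\le k\le m}B_k(\rho)\right\rfloor},
\qquad\text{where}\qquad
B_k(\rho)=\max\{\rho,\lambda_{k+1}\}\sum_{i=1}^k\frac{n_i}{\lambda_i}.
\]
In particular, with $j_\rho=\max\{1\le k\le m:\lambda_k\ge\rho\}$, each of the following conditions implies $T(\cG,\rho)=\infty$:
\begin{itemize}
\item $(k-1)\lambda_k<\min_{i<k}\lambda_i/(4n_i)$ for some $2\le k\le j_\rho$;
\item $j_\rho\,\rho<\min_{i\le j_\rho}\lambda_i/(4n_i)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $f\in\cG$ and $1\le k\le m$. Let $t$ be the smallest multiple of $\lambda_{k+1}$ that is at least $\rho$ (take $t=\rho$ if $k=m$). Then $t\le\rho+\lambda_{k+1}$. Also $t\le\rho_*\le1/2$, since $\rho_*$ is one such multiple when $k<m$. Hence $d(s,s+t)=t\ge\rho$ for every $s$.

Let $S$ be uniform on $\bS^1$. A cell of a module $i>k$ has the same rate at $S$ and $S+t$, because $t$ is a multiple of $\lambda_i$. A cell of a module $i\le k$ can have different rates only if the arc $(S,S+t]$ contains one of its endpoints. It has at most $2/\lambda_i$ endpoints, and each lies in this arc with probability $t$. Therefore
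\begin{equation}\label{eq:mean}
\bE\big(\Delta^f_{S,S+t}\big)\ \le\ \sum_{j=1}^n\bP\big(f_j(S)\neq f_j(S+t)\big)\ \le\ 2t\sum_{i=1}^k\frac{n_i}{\lambda_i}\ \le\ 4B_k(\rho).
\end{equation}
So for some $s$, the integer $\Delta^f_{s,s+t}$ is at most $\lfloor4B_k(\rho)\rfloor$. As $f$ and $k$ are arbitrary, the bound follows.

Finally, bounding each term of a sum by the largest one, the first condition gives $B_{k-1}(\rho)<1/4$ and the second gives $B_{j_\rho}(\rho)<1/4$. In both cases the integer part is zero.
\end{proof}

The proof explains the form of the bound. Each index $k$ corresponds to one way of confusing the code: move by a step that is invisible to the modules after the $k$-th. The quantity $B_k(\rho)$ is, up to a constant, the length of this step times the number of endpoints in the remaining modules.

Place cells need no separate treatment.

\begin{corollary}\label{cor:place}
For $0\le\rho\le1/2$, we have $T(\cP,\rho)\ge1/\lfloor2n\rho\rfloor$.
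\end{corollary}

\begin{proof}
For $m=k=1$ we have $t=\rho$, and \eqref{eq:mean} bounds the expectation by $2n\rho$.
\end{proof}

This implies \cite[Proposition 3.1]{OR}, since $2n\rho\le n/\lfloor(2\rho)^{-1}\rfloor$.

\subsection{The constant and the range are optimal}

Write $s\in[0,1)$ in base $2$, the $p$-th digit being $\lfloor2^ps\rfloor \bmod 2$. We say that a cell \emph{reads digit $p$} if it has period $2^{1-p}$ and is active on $[0,2^{-p})+2^{1-p}\bZ$, that is, when this digit is $0$. If $r$ cells read a digit on which $s_1$ and $s_2$ differ, then $\Delta^f_{s_1,s_2}\ge r$. The extreme dyadic code of \cite{OR} has one cell for each of the first $n$ digits. We modify it by omitting a digit.

\begin{example}[Dyadic code with a missing digit]\label{ex:four}
Let $L\ge3$ and $r\ge1$. Let $f$ have $r$ cells reading each of the digits $1,3,4,\dots,L$. Here $\lambda_2=1/4$ and $\rho_*=1/2$. Two points of $[0,1)$ that agree on all these digits differ by less than $\rho:=1/4+2^{-L}$. Hence
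\[
T(\cG,\rho)\le T(f,\rho)\le\frac1r,
\qquad\text{while}\qquad
\min_kB_k(\rho)\le B_1(\rho)=r\rho .
\]
If Theorem \ref{thm:main} holds with a constant $c$ in place of $4$, with or without the integer part, then $c\ge1/\rho$. Letting $L\to\infty$ gives $c\ge4$.
\end{example}

\begin{example}[Beyond $\rho_*$]\label{ex:range}
Let $m=2$, let $1/\lambda_2$ be odd, and let $\rho_*<\rho\le1/2$. Put one arbitrary cell in the first module. Cut $[0,\lambda_2)$ into equal half-open intervals of length at most $\rho-\rho_*$, and give each interval $r$ cells of the second module.

If $d(s_1,s_2)\ge\rho$, then $s_2-s_1$ lies in $[\rho,1-\rho]$ modulo $1$. Since $\rho_*$ and $1-\rho_*$ are consecutive multiples of $\lambda_2$, this difference is at distance at least $\rho-\rho_*$ from $\lambda_2\bZ$. So $s_1$ and $s_2$ fall in different intervals modulo $\lambda_2$, and $T(\cG,\rho)\le1/r$. But $B_1(\rho)\le1/2$ for every $r$. Thus no constant makes the lower bound valid for this $\rho$.
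\end{example}

\subsection{Upper bound for a particular code}

Counting endpoints also gives the companion upper bound of \cite[Section 4.2]{OR}. Let $g\in\cG$ be the code used there: the $\ell$-th cell of module $i$, for $1\le\ell\le n_i$, has $a_j=\ell\lambda_i/(2n_i)$ and $b_j=a_j+\lambda_i/2$.

\begin{proposition}\label{prop:upper}
For $0<\rho\le1/2$,
\[
T(g,\rho)\le\frac{2}{\min_{1\le k\le m}\sum_{i=1}^k\left\lfloor\frac{n_i}{\lambda_i}\max\{2\rho,\lambda_{k+1}\}\right\rfloor}.
\]
\end{proposition}

\begin{proof}
Consider a pair $(s,s+t)$ with $\rho\le t\le1/2$. Let $k$ be the last index with $\lambda_k\ge2t$, so that $2t\ge\max\{2\rho,\lambda_{k+1}\}$, and let $i\le k$. The endpoints of module $i$ form the lattice $\frac{\lambda_i}{2n_i}\bZ$, so at least $\lfloor2tn_i/\lambda_i\rfloor$ of them lie in $(s,s+t]$. They belong to different cells, because consecutive endpoints of one cell are $\lambda_i/2\ge t$ apart. Each of these cells switches exactly once, and so has different rates at $s$ and $s+t$. Summing over $i\le k$ gives $2\Delta^g_{s,s+t}\ge\sum_{i\le k}\lfloor2tn_i/\lambda_i\rfloor$, and the result follows.
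\end{proof}

For $m=1$, this gives $T(g,\rho)\le2/\lfloor2n\rho\rfloor\le 2\,T(\cP,\rho)$ by Corollary \ref{cor:place}. We thus recover the adaptivity of place cells proved in \cite[Section 3.3]{OR}: one code is within a factor $2$ of the best place cells code at every distance.

\section{Results for the general class $\bar\cG$}

\subsection{Minimax discrimination time}

When Theorem \ref{thm:main} is integrated over the distances, the periods cancel.

\begin{proposition}\label{prop:int}
Every $f\in\bar\cG$ satisfies
\[
\int_0^{1/3}\frac{du}{u\,T(f,u)}\le4n .
\]
\end{proposition}

\begin{proof}
The function $T(f,\cdot)$ is non-increasing, hence measurable. We always have $\rho_*\ge1/3$, since an odd ratio $\lambda_1/\lambda_2$ is at least $3$. For $0<u\le1/3$, Theorem \ref{thm:main} with $k=j_u$ gives
\[
\frac1{u\,T(f,u)}\le4\sum_{i=1}^m\frac{n_i}{\lambda_i}\mathbf 1_{u\le\lambda_i}.
\]
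The integral of the right-hand side over $(0,1)$ is $4n$.
\end{proof}

For upper bounds we use the following codes.

\begin{example}[Repeated dyadic code]\label{ex:dyadic}
Let $f$ have $n_p\ge1$ cells reading digit $p$, for $1\le p\le L$. Let $2^{-L}\le\rho\le1/2$ and $k=\lceil\log_2(1/\rho)\rceil$. Two stimuli at distance at least $\rho\ge 2^{-k}$ differ on one of their first $k$ digits. Hence
\begin{equation}\label{eq:dyadic}
T(f,\rho)\le\max_{p\le k}\frac1{n_p},\qquad\text{with}\qquad k\le2\log_2(1/\rho).
\end{equation}
\end{example}

\begin{corollary}\label{cor:rate}
For $2^{-n}\le\rho\le1/2$,
\[
\frac{\log_2(1/\rho)}{8n}\le T(\bar\cG,\rho)\le\frac{4\log_2(1/\rho)}{n}.
\]
\end{corollary}

\begin{proof}
Let $f\in\bar\cG$. For $\rho\le1/3$, restricting the integral of Proposition \ref{prop:int} to $[\rho,1/3]$ and using monotonicity gives $\ln(1/(3\rho))\le4nT(f,\rho)$. This inequality is trivial for $\rho>1/3$. Moreover $nT(f,\rho)\ge1$, because $\Delta^f_{s_1,s_2}\le n$. Hence $\ln(1/\rho)\le(4+\ln3)\,nT(f,\rho)$, and the lower bound follows from $4+\ln3<8\ln2$.

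For the upper bound, use \eqref{eq:dyadic} with $L=k\le n$ and all $n_p\ge\lfloor n/k\rfloor\ge n/(2k)$.
\end{proof}

The rate $\log_2(1/\rho)/n$ already appears in \cite[Section 4.4]{OR} for balanced codes. What is new is that no other choice of modules does better. In a different model, a logarithmic cost of resolution was found in \cite{WPB}.

\subsection{No code is adaptive}

The loss incurred by using one code at all distances $\rho\ge2^{-L}$ is
\[
A_{n,L}=\inf_{f\in\bar\cG}\ \sup_{2^{-L}\le\rho\le1/2}\ \frac{T(f,\rho)}{T(\bar\cG,\rho)}.
\]
Adaptation in the sense of \cite{OR} would mean that $A_{n,L}$ stays bounded as $n$ and $L$ grow.

\begin{corollary}\label{cor:adapt}
For all integers $2\le L\le n$, we have $A_{n,L}\ge\frac1{24}\ln(L/2)$. If moreover $L\le n/2$, then $A_{n,L}\le32(1+\ln L)$.
\end{corollary}

\begin{proof}
Suppose that the supremum equals $A<\infty$ for a code $f$. By Corollary \ref{cor:rate}, $T(f,u)\le4A\log_2(1/u)/n$ on $[2^{-L},1/2]$. Proposition \ref{prop:int} then gives
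\[
4n\ge\frac n{4A}\int_{2^{-L}}^{1/4}\frac{du}{u\log_2(1/u)}=\frac{n\ln2}{4A}\,\ln(L/2).
\]
This proves the lower bound, since $16/\ln2<24$.

For the upper bound, let $H=\sum_{p=1}^L1/p\le1+\ln L$. Since $\sum_{p=1}^L\lceil n/(2pH)\rceil\le n/2+L\le n$, there is a repeated dyadic code $f$ with $n$ cells and $n_p\ge n/(2pH)$ for all $p\le L$. By \eqref{eq:dyadic} and Corollary \ref{cor:rate}, for all $2^{-L}\le\rho\le1/2$,
\[
T(f,\rho)\le\frac{4H\log_2(1/\rho)}{n}\le32H\,T(\bar\cG,\rho).\qedhere
\]
\end{proof}

An iterated logarithm is also the price of adaptation in nonparametric testing \cite{Spokoiny}, where the unknown parameter is the smoothness of a signal.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\begin{center}\textbf{\large Summary of the results}\end{center}
\begin{enumerate}
\item The lower bound of \cite{OR} for grid cells follows from the single expectation \eqref{eq:mean}, and so does their lower bound for place cells.
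\item The optimal constant is $4$, and the restriction $\rho\le\rho_*$ cannot be removed.
\item With free modules, the minimax discrimination time is of order $\log_2(1/\rho)/n$ for all $2^{-n}\le\rho\le1/2$.
\item For $4\le L\le n/2$, using one code for all $\rho\ge2^{-L}$ costs a factor of order $\ln L$.
\end{enumerate}
\end{minipage}}

\section{Conclusion, discussion and perspectives}

\paragraph{On the proof.}
The computation \eqref{eq:mean} uses only the number of endpoints in the coarse modules and a common period of the fine ones. It therefore applies unchanged to cells with several receptive fields per period, provided $n_i$ is replaced by the total number of fields per period in module $i$.

\paragraph{Place cells versus grid cells.}
By Proposition \ref{prop:int}, a code has a total discrimination speed of order at most $n$ to share between the octaves of distances. The adaptive place cells code spends most of it on the largest distances, whereas a balanced grid cells code spreads it evenly. A population that contains both systems still belongs to $\bar\cG$, since its place cells can be counted in the first module. It is thus subject to Corollary \ref{cor:adapt} as well.

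\paragraph{Limitations and open problems.}
We have kept the assumptions of \cite{OR}: a circular set of stimuli, two firing rates, and integer ratios between periods. The constant $4$ is optimal over all choices of modules, but we have not determined $T(\cG,\rho)$ for each given choice. In particular, the integer parts in Theorem \ref{thm:main} and Proposition \ref{prop:upper} are placed differently, which leaves a gap when many modules each contribute less than one endpoint on average.

\end{document}
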